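# QUIET: Finite-Sample Error Control and Asymptotic Power Bounds for Timing-Leak Tests under $M$-Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Timing measurements from real machines are dependent, and their distribution often drifts. The SILENT test of Dunsche et al. decides whether finitely many quantiles of two timing distributions differ by more than a negligible amount $\Delta$. Its false positive rate is proved to be controlled asymptotically, for a fixed stationary $m$-dependent process with positive continuous densities.

We construct a randomized test, QUIET, for the same hypotheses. Given an upper bound $M$ on the range of dependence, it (1) has false positive rate at most $\alpha$ at every sample size $n$, for arbitrary distributions. Stationarity can be dropped if quantiles refer to time-averaged distributions. Under SILENT's regularity conditions and for $M\to\infty$, it (2) keeps SILENT's asymptotic power when $M=o(\sqrt n)$. If a single quantile carries the largest difference and the test is tuned to the leak size, it (3) has the best asymptotic power of any valid test throughout the range $M=o(n)$. For stationary null hypotheses we find this optimum in closed form. For non-stationary ones it is the value of a Gaussian linear program, with the converse proved at finite-window functions of i.i.d. variables. The results are theoretical: the stage that attains the optimum needs impractically large samples.

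## 1 Introduction

Kocher [13] showed that running time can reveal secret keys. A direct check for such leaks is to time a program on two input classes and compare the samples. Dunsche et al. [7] made this comparison tolerant of dependent measurements and of differences below a threshold $\Delta$. Their main result (Theorems 1–3 of [7]) gives the asymptotic level and power of their test, SILENT. We strengthen it by answering three questions.

**Guarantees at the actual sample size.** A limit theorem for one fixed process does not bound the error of an experiment on an unknown machine.

> **RQ1:** Can the false positive rate be bounded at every sample size, without densities or stationarity?

It can, given a bound $M$ on the range of dependence (Theorem 1). Non-stationary measurements are left as future work in [7].

**The cost of the guarantee.** A cautious user will choose $M$ much larger than the true range $m$.

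> **RQ2:** How many measurements does the best valid test need?

Suppose that the process satisfies the conditions of [7], that one quantile carries the largest difference $\mu$, and that $M\to\infty$ with $M=o(n)$. Consider tests that are valid for all stationary $M$-dependent processes. To first order, such a test can detect the leak with probability $p$ if and only if

$$\mu-\Delta\ \ge\ \max_{\alpha\le a\le p}\Big\{\frac{\sigma\,(z_p-z_a)}{\sqrt n}+\frac{bM}{n}\log\frac a\alpha\Big\}.\tag{1}$$

Here $z_a$ is the standard normal $a$-quantile, and $\sigma,b$ are defined in (3). The term $a=\alpha$ is the prediction of [7].

**Drifting systems.** Dropping stationarity enlarges the null hypothesis further.

> **RQ3:** How much power does protection against arbitrary drift cost?

In the same setting, it costs nothing asymptotically up to an explicit multiple of $\sqrt n$ for $M$. For larger $M$ we characterize the optimal power at finite-window functions of i.i.d. variables (Theorems 3 and 4).

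**High-level statistical idea.** A sample can look regular while rare disturbances, none of which occurred, move the true quantiles. We bound this displacement in terms of the probability that the sample looks regular. We then prove a normal approximation that retains this probability as a factor. The trade-off between the two gives (1).

**Contributions.**

- A finite-sample test of SILENT's hypotheses for $M$-dependent data.
- Matching asymptotic power bounds with exact constants, under the conditions above, including $M\asymp\sqrt n$ and $\sqrt n\ll M\ll n$.
- The exact ratio $M/\sqrt n$ up to which SILENT's power is compatible with validity.

## 2 Background

We write $N$ for a standard normal variable, $\Phi$ for its distribution function, and $N_\Sigma$ for a centered normal vector with covariance $\Sigma$. We set $z_a=\infty$ for $a\ge1$. Vectors carry the Euclidean norm, and matrices and tensors the Frobenius norm. Throughout, $0<\alpha<1/2$.

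### 2.1 Relevant Hypothesis Testing

The measurements are pairs $Z_i=(X_i,Y_i)$, whose two entries may be dependent. The sequence is *$M$-dependent* if $(Z_i)_{i\le j}$ and $(Z_i)_{i>j+M}$ are independent for every $j$. Put

$$F(y)=\frac1n\sum_{i=1}^nP(X_i\le y),\qquad G(y)=\frac1n\sum_{i=1}^nP(Y_i\le y).$$

Let $q_k^X=\inf\{y:F(y)\ge k\}$, and define $q_k^Y$ from $G$ in the same way. For a finite set $K\subset(0,1)$, the *leak size* is $\delta=\max_{k\in K}|q_k^X-q_k^Y|$. We test

$$H_0:\delta\le\Delta\qquad\text{against}\qquad H_1:\delta>\Delta.\tag{2}$$

For stationary data these are the hypotheses of [7].

### 2.2 The Guarantees of SILENT

Consider a stationary $m$-dependent process with densities $f_k$ at $q_k^X$ and $g_k$ at $q_k^Y$. Let $K^*$ be the set of levels attaining $\delta$. We write all formulas for a level $k$ as if $X$ were the slower class there. Otherwise, exchange $X$ and $Y$ at that level. Define

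$$\psi_k(Z_i)=\frac{k-1\{X_i\le q_k^X\}}{f_k}-\frac{k-1\{Y_i\le q_k^Y\}}{g_k},$$

$$\sigma_k^2=\sum_{|j|\le m}\operatorname{Cov}\big(\psi_k(Z_0),\psi_k(Z_j)\big),\qquad b_k=\frac{1-k}{f_k}+\frac k{g_k}.\tag{3}$$

When $|K^*|=1$ we drop the index. For continuous positive densities, Theorem 2 of [7] states that SILENT has asymptotic level $\alpha$. Theorem 3 of [7] states consistency and, for $|K^*|=1$, the approximate power

$$\Phi\big(\sqrt n(\delta-\Delta)/\sigma-z_{1-\alpha}\big).\tag{4}$$

## 3 Shortcomings of Prior Work

| Work | Target | Level holds | Data |
|---|---|---|---|
| SILENT [7] | quantile differences | asymptotically | stationary, fixed $m$ |
| Ge and Liu [11] | running means | asymptotically | weakly dependent, non-stationary |
| Arnold et al. [1] | stochastic dominance | for all $n$ | i.i.d. pairs |
| Efficient intervals [2, 15, 19] | bounded mean | for all $n$ | independent |
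| Efficient betting [14] | bounded mean | for all $n$ | constant conditional mean |
| QUIET | quantile differences | for all $n$ | any $M$-dependent sequence |

**Dependence.** The finite-sample methods in the table rely on independence or on constraints on conditional means. Hypothesis (2) constrains only marginal distributions, and its quantile locations are unknown.

**Optimality.** Formula (4) describes one test. It does not say whether another test does better, or whether this power is compatible with a worst-case error bound.

## 4 Motivating Examples

**Unobserved bursts.** Take a process with a leak. At each time, with probability $\lambda/n$, start a burst of $M+1$ measurements in which $X$ is fast and $Y$ is slow. This lowers the leak size by about $b\lambda M/n$. Yet with probability about $e^{-\lambda}$ the sample contains no burst (Lemma 9).

If $\sqrt n\ll M\ll n$, any $\lambda>0$ removes an excess $\delta-\Delta$ of order $n^{-1/2}$. A test with power (4) then has a worst-case false positive rate that is asymptotically at least this power.

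**Drift that resembles noise.** Without stationarity, part of the visible variation may be deterministic. The data then give only an upper bound on the variance of a statistic. A valid test must allow for every smaller variance.

## 5 QUIET: Finite-Sample Relevant Hypothesis Tests

QUIET (QUantile Inference with Error-bounded Tests) has a stationary mode S and a non-stationary mode N. Validity needs only the first of two assumptions.

**Assumption 1.** The measurements are $M$-dependent for a known $M\ge1$. In mode S they are also strictly stationary.

**Assumption 2.** The process is fixed, strictly stationary and $m$-dependent for an unknown $m$. Both marginals have positive continuous densities near their $k$-quantiles, $k\in K$. Moreover $\delta>0$, and $\sigma_k>0$ for $k\in K^*$. The bound satisfies $M\to\infty$ and $M=o(n)$.

Put $s=\sqrt n+M$ and $\gamma=s/n$.

**Pilot.** Before $Z_1,\dots,Z_n$ we take $\lceil n^{0.9}\rceil$ pilot measurements and then discard $M$ more. The pilot is therefore independent of the main sample. It supplies:

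- a nonempty set $J\subset K$, with a guess of the slower class at each $k\in J$;
- weights $u_k,u_k'>0$ and a positive semidefinite matrix $\Gamma$, indexed by $J$;
- a tolerance $0<\varepsilon\le\alpha/5$.

Appendix A defines these quantities. Validity does not depend on their accuracy.

**First stage.** For $\zeta\in[-1,1]^n$, let $V_l$ be its sums over consecutive groups of $M$ indices. Here and below, the last part of a partition may be shorter. Set

$$\Psi(\zeta)=\frac12\sum_l(\theta V_l-\theta^2V_l^2),\qquad \theta=\frac1{10s},\qquad L=\log\frac{4|K|}\varepsilon .$$

The confidence interval for $q_k^X$ is

$$I_k^X=\big\{y:\ \Psi\big((1\{X_i<y\}-k)_i\big)<L,\ \ \Psi\big((k-1\{X_i\le y\})_i\big)<L\big\},\tag{5}$$

and $I_k^Y$ is defined in the same way.

**Second stage.** For a candidate $t=(t_k)_{k\in J}$ for the quantiles of the faster class, define vectors $\xi_i(t)$ by

$$\xi_{ik}(t)=u_k\big(k-1\{X_i\le t_k+\Delta\}\big)+u_k'\big(1\{Y_i<t_k\}-k\big).\tag{6}$$

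Split the indices into *cells* of length $r=\lceil n^{1/4}\rceil$. Group the cells into *blocks* of $D=\lceil M/r\rceil$ cells. Put $\tau=\varepsilon^{13}$ and $R=\lceil\varepsilon^{-5}\rceil$.

A cell $c$ is *calm* if $U_c=s^{-1}\sum_{i\in c}\xi_i(t)$ satisfies $|U_c|\le\tau/D$. Let $W_l$ be the sum of $U_c$ over the calm cells of block $l$, so that $|W_l|\le\tau$. Put

$$W(t)=\sum_lW_l,\qquad \hat\Sigma(t)=\sum_{l,l'}w(l-l')\,W_lW_{l'}^\top .$$

In mode N, $w(j)=(1-|j|/R)_+$. In mode S, $w(0)=w(\pm1)=1$, $w(\pm2)=-3/2$, and $w$ vanishes elsewhere. Let $\mathrm{pass}(t)$ be the indicator that

$$\text{all cells are calm},\qquad \sum_l|W_l|^2\le1/\varepsilon,\qquad \|\hat\Sigma(t)-\Gamma\|\le\varepsilon^3 .$$

The possible effect of unobserved bursts is measured by

$$\rho_k=\big(u_k(1-k)+u_k'k\big)(D+1)r/s.\tag{7}$$

**Decision functions.** Let $\Omega\succ0$. A measurable $\phi:\mathbb R^J\to[0,1]$ is *safe for $(\rho,\Omega,a)$* if

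$$E\phi(y+N_\Sigma)\le ae^\lambda\quad\text{whenever }\lambda\ge0\text{ and }y\le\lambda\rho\text{ coordinatewise}.\tag{8}$$

Mode S requires this for $\Sigma=\Omega$. Mode N requires it for all $0\prec\Sigma\preceq\Omega$. We write $\phi_\nu(y)=E\phi(y+\nu N_I)$.

### 5.1 Algorithms

> **Algorithm 1 (QUIET).**
> 1. From the pilot, choose $\phi$ safe for $(\rho,\Omega,\alpha-4\varepsilon)$, where $\Omega=\Gamma+\varepsilon^2I$.
> 2. If for some $k\in K$ no point of $I_k^X$ is within $\Delta$ of a point of $I_k^Y$, return "Violation".
> 3. Otherwise, return "Violation" with probability $\min_t\mathrm{pass}(t)\,\phi_\varepsilon(W(t))$, where $t$ ranges over $\prod_{k\in J}I_k^Y$. Return "No Violation" with the remaining probability.

The minimum involves finitely many distinct values. We use two rules in step 1.

- The *maximum rule* takes $\phi(y)=1\{\max_ky_k>c\}$ with the smallest safe $c$.
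- The *tuned rule* receives an expected leak size $\mu$, as does the power analysis of [7]. It takes a safe $\phi$ that maximizes $E\phi(y+N_\Omega)$ to within $\varepsilon$ at $y_k=(\mu-\Delta)/(\gamma\hat\sigma_k)$. Here $\hat\sigma_k$ is the pilot estimate of $\sigma_k$.

### 5.2 Analysis under the Null Hypothesis

**Theorem 1 (Finite-sample guarantee).** *Under Assumption 1 and $H_0$, Algorithm 1 returns "Violation" with probability at most $\alpha$. This holds for every $n$, in both modes, and for every choice of safe $\phi$ from the pilot.*

### 5.3 Analysis under the Alternative Hypothesis

To study leaks near the threshold, we fix the process and let $\Delta=\Delta_n$ approach $\delta$. Let $C$ be the long-run correlation matrix of $(\psi_k)_{k\in K^*}$, and put $c_\alpha=\inf\{c:P(\max_k(N_C)_k>c)<\alpha\}$.

**Theorem 2 (No loss of power).** *Let Assumption 2 hold and use the maximum rule in either mode. For fixed $\Delta<\delta$, the power tends to one. If $M=o(\sqrt n)$ and $\sqrt n(\delta-\Delta_n)\to h\in[0,\infty)$, then*

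$$\liminf_n P(\text{Violation})\ge P\Big(\max_{k\in K^*}\big((N_C)_k+h/\sigma_k\big)>c_\alpha\Big).$$

For $|K^*|=1$ this is (4). For $\Delta=\delta$ and $M=o(\sqrt n)$, Theorems 1 and 2 show that the rejection probability tends to exactly $\alpha$.

Now allow any $M=o(n)$. Suppose that $|K^*|=1$ and

$$\frac1\gamma\Big(\delta-\Delta_n,\ \frac\sigma{\sqrt n},\ \frac{bM}n\Big)\to(x,A,B),\qquad 0<x<\infty.\tag{9}$$

These limits measure the excess leak, the noise and the bursts. Note that $A+B>0$. For $A>0$ and a mode $\bullet\in\{\mathrm S,\mathrm N\}$, define the linear program

$$\Pi_\bullet=\sup\big\{E\phi(x+AN):\ \phi\text{ is safe for }(B,A^2,\alpha)\text{ in mode }\bullet\big\}.$$

For $A=0$, put $\Pi_{\mathrm S}=\Pi_{\mathrm N}=\min(1,\alpha e^{x/B})$. These values are unchanged when $x,A,B$ are multiplied by a common factor.

**Theorem 3 (Optimal power).** *Let Assumption 2 and (9) hold, with $|K^*|=1$.*

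*(a) In either mode, QUIET tuned to $\mu=\delta$ satisfies $\liminf_nP(\text{Violation})\ge\Pi_\bullet$.*

*(b) Let $T_n\in[0,1]$ be any test based on $Z_1,\dots,Z_n$ and $o(n)$ immediately preceding measurements. Suppose that $ET_n\le\alpha+o(1)$ uniformly over all processes satisfying Assumption 1 and $H_0$. In mode S, its power satisfies $\limsup_nET_n\le\Pi_{\mathrm S}$. In mode N, it satisfies $\limsup_nET_n\le\Pi_{\mathrm N}$, provided that $Z_i=H(e_i,\dots,e_{i+m})$ for a measurable $H$ and i.i.d. variables $e_i$.*

**Theorem 4 (Closed forms).** *Let $x,A>0$ and $B\ge0$.*

*(a) The stationary optimum is*

$$\Pi_{\mathrm S}=\min_{\lambda\ge0,\ B\lambda\le x}\Phi\Big(z_{\alpha e^\lambda}+\frac{x-B\lambda}A\Big).\tag{10}$$

*(b) For $\alpha<p<1$, we have $\Pi_{\mathrm S}\ge p$ if and only if*

$$x\ge\max_{\alpha\le a\le p}\{A(z_p-z_a)+B\log(a/\alpha)\}.$$

*This also holds for $A=0<B$.*

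*(c) The optimum $\Pi_\bullet$ equals SILENT's power $\Phi(x/A-z_{1-\alpha})$ if and only if $B/A\le\kappa_\bullet$, where*

$$\kappa_{\mathrm S}=\frac\alpha{\Phi'(z_\alpha)},\qquad \kappa_{\mathrm N}=\min\Big\{\kappa_{\mathrm S},\ \frac{z_{1-\alpha}}{\log(1/\alpha)}\Big\}.$$

The first stage can also be used alone. It then has a finite-sample power guarantee that covers discrete data.

**Proposition 5.** *Under Assumption 1, step 2 has level $\varepsilon$ for any $\varepsilon\in(0,1)$ and $0<\theta\le1/(10M)$.*

*Suppose also that the process is stationary, and that $G(y)\ge k+\eta$ and $F(y+\Delta)\le k-\eta$ for some $k\in K$, $y$ and $\eta>0$. For each of the sequences $1\{Y_i\le y\}$ and $1\{X_i\le y+\Delta\}$, let sums of $l\le M$ consecutive terms have variance at most $vl$. With $\theta=\frac1{10}\min(1/M,\eta/v)$, step 2 has power at least $1-\beta$ whenever*

$$n\ge40\max\Big(\frac v{\eta^2},\frac M\eta\Big)\log\frac{8|K|}{\varepsilon\beta}.$$

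## 6 Illustration of Contributions

**Three regimes.** The ratio $B/A$ is the limit of $bM/(\sigma\sqrt n)$. The maximum in (1) is attained at $a=\alpha$ when $B/A\le\kappa_{\mathrm S}$, and then only noise matters. It is attained at $a=p$ when $B/A\ge p/\Phi'(z_p)$, and then only bursts matter. In between, both contribute.

For $\alpha=0.1$ and $p=0.9$, the detectable excess is the following multiple of the prediction from (4).

| $B/A$ | $\le0.56$ | $1$ | $2$ | $10$ |
|---|---|---|---|---|
| Factor | $1$ | $1.14$ | $1.81$ | $8.57$ |

**Choosing $M$.** At $\alpha=0.1$ we have $\kappa_{\mathrm S}\approx0.570$ and $\kappa_{\mathrm N}\approx0.557$. For the medians of two independent i.i.d. samples with $f_k=g_k$, we have $\sigma/b=1/\sqrt2$. Protection is then asymptotically free up to $M\approx0.40\sqrt n$, or $M\approx0.39\sqrt n$ with arbitrary drift.

**Limitations.** The tolerances of the second stage are chosen for the proofs. At realistic sample sizes its checks will fail, and the power comes from the first stage. We report no experiments. In both modes, power is evaluated at a fixed stationary process.

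## 7 Related Work

**Timing tests.** The tool dudect [18] uses $t$-tests, and RTLF [8] bootstraps deciles of independent measurements. The hypotheses, the maximum statistic and the selection of relevant quantiles used here come from SILENT [7]. Ge and Liu [11] apply asymptotic confidence sequences to mean differences in SILENT's web data.

**Validity with efficiency.** Romano and Wolf [19] combined finite-sample validity with asymptotic efficiency for a bounded i.i.d. mean. Austern and Mackey [2] do so with explicit corrections to Gaussian bounds, a strategy we follow. Ming et al. [15] and Martinez-Taboada and Ramdas [14] obtain efficient intervals that also perform well in small samples. The fixed-level benchmark in these works is the usual Gaussian one. In our problem it becomes unattainable once $B/A>\kappa_\bullet$, and Theorem 3 identifies its replacement.

**Statistical techniques.** Hiding a change in unobserved events goes back to Bahadur and Savage [3]. Testing over a confidence set for a nuisance parameter is due to Berger and Boos [4]. The first stage combines a Catoni-type bound [5] with Hoeffding's splitting of dependent sums [12].

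Lemma 7 adapts the local-dependence form of Stein's method [6] to carry an indicator. The mode N kernel is the Bartlett kernel used by Newey and West [16]. The residue-class bound in the proof of Theorem 1 appears in [17]. The Gaussian comparison used for Theorem 2 is due to Fogarty [10].

## 8 Conclusion

A bound on the range of dependence suffices to test for non-negligible timing leaks with a guaranteed false positive rate. Under the conditions of Theorem 3, this guarantee is asymptotically free up to $M=\kappa_\bullet(\sigma/b)\sqrt n$. Theorems 3 and 4 give its exact cost beyond that point.

**Future Work.** The main practical question is whether a test can approach the optimum at moderate sample sizes. We also leave open a general closed form for $\Pi_{\mathrm N}$, and its converse for $m$-dependent processes that are not finite-window functions of i.i.d. variables.

## A Additional Definitions

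Let $n_0=\lceil n^{0.9}\rceil$, and let $\tilde q_k^X,\tilde q_k^Y$ be the empirical pilot quantiles. The set $J$ consists of the levels at which $|\tilde q_k^X-\tilde q_k^Y|$ is within $n^{-1/4}$ of its maximum. The class with the larger pilot quantile is treated as slower, with ties going to $X$.

Form a density histogram of each pilot sample on a fixed grid of width $n^{-0.6}$. For each pilot quantile $\tilde q$, consider the bins meeting the window $[\tilde q-\sqrt\gamma,\tilde q+\sqrt\gamma]$. Their largest height, which is positive, defines $\hat f_k$ or $\hat g_k$. Let $\hat\omega$ be the largest difference between two heights belonging to the same window.

Define $\hat\psi_i\in\mathbb R^J$ by inserting the pilot quantiles and densities into $\psi_k$. Partition the pilot into batches $c$ of length $r$, and put

$$\hat C=\frac1{n_0}\sum_c\Big(\sum_{i\in c}\hat\psi_i\Big)\Big(\sum_{i\in c}\hat\psi_i\Big)^{\!\top}+\frac In,\qquad \hat\sigma_k^2=\hat C_{kk}.$$

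Finally, set

$$u_k=\frac1{\hat f_k\hat\sigma_k},\quad u_k'=\frac1{\hat g_k\hat\sigma_k},\quad \Gamma_{kl}=\frac n{s^2}\frac{\hat C_{kl}}{\hat\sigma_k\hat\sigma_l},\quad \varepsilon=\min\Big\{\frac\alpha5,\ \gamma^{1/100}+\hat\omega^{1/2}\Big\}.$$

For each $n$ these outputs take finitely many values, so $\phi$ can be chosen measurably.

## B Proofs

### B.1 The first stage

**Lemma 6.** *Let $\zeta_1,\dots,\zeta_n\in[-1,1]$ be $M$-dependent and let $0<\theta\le1/(10M)$.*

*(i) $\Psi$ is nondecreasing in each $\zeta_i$.*

*(ii) If $\sum_iE\zeta_i\le0$, then $P(\Psi\ge L)\le e^{-L}$.*

*(iii) Suppose that the $\zeta_i$ have a common mean $\bar\eta\ge\eta>0$, that $\sum_l\operatorname{Var}V_l\le vn$, and that $\theta\le\eta/(10v)$. Then $P(\Psi<L)\le e^{L-\theta n\eta/4}$.*

*Proof.* We have $|\theta V_l|\le1/10$. On $|y|\le1/10$ the function $y-y^2$ increases, which gives (i). On the same interval,

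$$e^{y-y^2}\le1+y,\qquad e^{-y+y^2}\le1-y+\tfrac52y^2 .$$

The odd-numbered $V_l$ are independent, and so are the even-numbered ones. Cauchy–Schwarz therefore gives

$$Ee^{\pm\Psi}\le\prod_l\big(Ee^{\pm(\theta V_l-\theta^2V_l^2)}\big)^{1/2}.$$

In case (ii), $Ee^\Psi\le\exp(\frac\theta2\sum_iE\zeta_i)\le1$. In case (iii),

$$2\log Ee^{-\Psi}\le-\theta n\bar\eta+\tfrac52\theta^2n(v+M\bar\eta^2)\le-\theta n\bar\eta/2 .$$

Markov's inequality proves both claims. ∎

*Proof of Proposition 5.* We have $F(q_k^X-)\le k\le F(q_k^X)$, and likewise for $G$. By (ii), all intervals cover their quantiles except with probability $4|K|e^{-L}=\varepsilon$. This proves the level.

For the power, apply (iii) to $1\{Y_i\le y\}-k$ and to $k-1\{X_i\le y+\Delta\}$. Both statistics reach $L$ except with probability $2e^{L-\theta n\eta/4}\le\beta$. By (i), we then have $I_k^Y\subset(-\infty,y]$ and $I_k^X\subset(y+\Delta,\infty)$, so step 2 rejects. ∎

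### B.2 Normal approximation with an indicator

Let $0\le\phi\le1$, and let $\mathrm{He}_j$ be the Hermite tensor of order $j\ge1$. The $j$th derivative of $\phi_\nu$ is

$$\nabla^j\phi_\nu(y)=\nu^{-j}E\big[(\phi(y+\nu N_I)-\tfrac12)\,\mathrm{He}_j(N_I)\big].$$

For a symmetric tensor $T$ we have $E\langle\mathrm{He}_j(N_I),T\rangle^2=j!\|T\|^2$. Hence

$$\|\nabla^j\phi_\nu\|\le h_j:=\frac{\sqrt{j!}}{2\nu^j}.$$

Differentiating along linear paths of means and covariances gives, for $\Sigma_0,\Sigma_1\succeq\nu^2I$,

$$\big|E\phi(y_0+N_{\Sigma_0})-E\phi(y_1+N_{\Sigma_1})\big|\le\frac{|y_0-y_1|}{2\nu}+\frac{\|\Sigma_0-\Sigma_1\|}{\sqrt8\,\nu^2}.\tag{11}$$

**Lemma 7.** *Let $(W_l,\chi_l)_l$ be a finite 1-dependent sequence with $|W_l|\le\tau$ and $\chi_l\in\{0,1\}$. Put*

$$W=\sum_lW_l,\quad \Sigma=\operatorname{Cov}W,\quad \chi=\prod_l\chi_l,\quad Q=\sum_lE|W_l|^2,\quad \Lambda=\sum_lP(\chi_l=0).$$

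*Then*

$$\big|E[\chi\phi_\nu(W)]-E\chi\cdot E\phi_\nu(EW+N_\Sigma)\big|\le\frac{5\Lambda\tau}\nu+\frac{22\Lambda\tau^2}{\nu^2}+\frac{25Q\tau}{\nu^3}.$$

*Proof.* A bar denotes centering, so $|\bar W_l|\le2\tau$. For $0\le t\le1$ put

$$H_t(y)=E\phi_\nu\big(EW+\sqrt t\,y+\sqrt{1-t}\,N_\Sigma\big).$$

Then $\|\nabla^jH_t\|\le t^{j/2}h_j$. Let $T_l=\sum_{|j-l|\le1}\bar W_j$ and $C_l=E\bar W_lT_l^\top$, so that $\Sigma=\sum_lC_l$. Gaussian integration by parts gives, for $0<t<1$,

$$\frac d{dt}E[\chi H_t(\bar W)]=\frac1{2t}\sum_lE[\chi A_l],\qquad A_l=\bar W_l\cdot\nabla H_t(\bar W)-\langle C_l,\nabla^2H_t(\bar W)\rangle .$$

Put $\chi^{(l)}=\prod_{|j-l|>2}\chi_j$ and $O_l=\sum_{|j-l|>2}\bar W_j$. Replacing $\chi$ by $\chi^{(l)}$ in the $l$th term changes the sum by at most

$$5\Lambda\big(2\tau\sqrt t\,h_1+12\tau^2th_2\big).$$

By 1-dependence,

$$E\big[\chi^{(l)}\bar W_l\cdot\nabla H_t(\bar W-T_l)\big]=0,\qquad E\big[\chi^{(l)}\langle\bar W_lT_l^\top-C_l,\nabla^2H_t(O_l)\rangle\big]=0 .$$

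Now write

$$\nabla H_t(\bar W)-\nabla H_t(\bar W-T_l)=\int_0^1\nabla^2H_t(\bar W-aT_l)\,T_l\,da .$$

Each point $\bar W-aT_l$ is within $10\tau$ of $O_l$. Replacing every Hessian by its value at $O_l$ therefore yields

$$|E[\chi^{(l)}A_l]|\le20\tau t^{3/2}h_3\,E|\bar W_l||T_l| .$$

Also $\sum_lE|\bar W_l||T_l|\le3Q$. Integrating over $t$ bounds the error by $10\Lambda\tau h_1+30\Lambda\tau^2h_2+20Q\tau h_3$, which gives the claim. ∎

### B.3 Proof of Theorem 1

Condition on the pilot. This does not change the law of the main sample. Except with probability $\varepsilon$, all intervals cover their quantiles. In that case step 2 does not reject, and $t=(q_k^Y)_{k\in J}$ is a candidate in step 3. It therefore suffices to prove, for this $t$,

$$E[\mathrm{pass}\cdot\phi_\varepsilon(W)]\le\alpha-\varepsilon .$$

We may assume $P(\mathrm{pass}=1)>\varepsilon$. Recall that $\varepsilon<1/10$.

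Let $\chi_l$ indicate that all cells of block $l$ are calm. Since $Dr\ge M$, the sequence $(W_l,\chi_l)$ is 1-dependent. We use the notation of Lemma 7 and write $E\chi=e^{-\lambda}$. Then $\lambda\le1/\varepsilon$.

*The mean.* Let $p_c$ be the probability that cell $c$ is not calm. Cells in one residue class modulo $D+1$ are independent. For each class, this gives $e^{-\lambda}\le\prod(1-p_c)\le e^{-\sum p_c}$. Summing over classes, $\sum_cp_c\le(D+1)\lambda$. The same argument for blocks gives $\Lambda\le2\lambda$.

Under $H_0$ we have $F(q_k^Y+\Delta)\ge k\ge G(q_k^Y-)$, so $\sum_cEU_c\le0$. By (6) and (7), every $U_c$ is at least $-\rho/(D+1)$ coordinatewise. Hence

$$EW\le-\sum_cE\big[U_c1\{c\text{ is not calm}\}\big]\le\lambda\rho .$$

*The second moments.* The variance of $\sum_l|W_l|^2$ is at most $3\tau^2Q$. If $Q>2/\varepsilon$, Chebyshev's inequality would give $P(\mathrm{pass}=1)\le12\tau^2/Q\le\varepsilon$. Thus $Q\le2/\varepsilon$.

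*The covariance.* Write $\hat\Sigma=\sum_l\Xi_l$, where $\Xi_l=W_l(\sum_jw(j)W_{l+j})^\top$ and terms outside the index range are zero. In both modes $\sum_j|w(j)|\le R$, and $\Xi_l,\Xi_{l'}$ are independent when $|l-l'|\ge2R$. Therefore

$$E\|\hat\Sigma-E\hat\Sigma\|^2\le4R\sum_lE\|\Xi_l\|^2.\tag{12}$$

The right side is at most $4R^3\tau^2Q\le64\varepsilon^{10}$. So $\|\hat\Sigma-E\hat\Sigma\|>\varepsilon^3$ has probability at most $64\varepsilon^4\le\varepsilon$. Since $P(\mathrm{pass}=1)>\varepsilon$, it follows that $\|E\hat\Sigma-\Gamma\|\le2\varepsilon^3$.

Let $\Upsilon=\sum_{l,l'}w(l-l')\,EW_l\,EW_{l'}^\top$.

- In mode S, $E\hat\Sigma=\Sigma+\Upsilon$. All block means except possibly the last agree, and $\sum_jw(j)=0$. The inner sum thus vanishes for all but five values of $l$, so $\|\Upsilon\|\le30\tau^2\le\varepsilon^3$. Put $\Sigma'=\Sigma$.
- In mode N, the kernel is positive semidefinite, so $\Upsilon\succeq0$. Moreover $\|E\hat\Sigma-\Sigma-\Upsilon\|\le2Q/R\le\varepsilon^3$. Put $\Sigma'=\Sigma+\Upsilon$.

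In both cases $\|\Sigma'-\Gamma\|\le3\varepsilon^3$. Let $\Sigma_1=\Sigma+\varepsilon^2I+\Gamma-\Sigma'$. Then $\Sigma_1\succeq0.7\varepsilon^2I$. It equals $\Omega$ in mode S and satisfies $\Sigma_1\preceq\Omega$ in mode N.

*Conclusion.* By (11) and (8),

$$E\phi_\varepsilon(EW+N_\Sigma)\le E\phi(EW+N_{\Sigma_1})+2\varepsilon\le(\alpha-4\varepsilon)e^\lambda+2\varepsilon .$$

The error in Lemma 7 is at most $10\varepsilon^{11}+44\varepsilon^{23}+50\varepsilon^9\le\varepsilon$. Since $\mathrm{pass}\le\chi$ and $E\chi=e^{-\lambda}$, we obtain the bound $\alpha-\varepsilon$. ∎

### B.4 Proofs of Theorems 2 and 3(a)

**Lemma 8.** *Under Assumption 2, the following hold uniformly over a set of pilots whose probability tends to one.*

*(a) $J=K^*$, with the slower classes identified correctly. Also $\varepsilon\to0$, $\hat f_k\to f_k$ and $\hat g_k\to g_k$, and $\hat C$ converges to the long-run covariance of $(\psi_k)_{k\in K^*}$.*

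*(b) With conditional probability at least $1-\varepsilon$, all intervals (5) lie within $d=O(\gamma L)=o(1)$ of their quantiles.*

*(c) If $\delta-\Delta_n=O(\gamma)$ and $\hat h_k=(\delta-\Delta_n)/(\gamma\hat\sigma_k)$, then*

$$P(\text{Violation}\mid\text{pilot})\ge E\phi(\hat h+N_\Omega)-o(1).$$

*Proof.* The process splits into $m+1$ i.i.d. subsequences. Hence Bernstein's inequality, the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality and fourth-moment bounds apply, with constants depending on $m$. So does the maximal inequality for indicators of intervals [20, Theorem 2.14.1]. For a quantile $q$ of $X$ and small $d$, it gives

$$E\sup_{|y-q|\le d}\Big|\sum_{i=1}^l\big(1\{X_i\le y\}-1\{X_i\le q\}-F(y)+F(q)\big)\Big|^2=O(ld).\tag{13}$$

The same holds for $Y$ and for strict inequalities.

*The pilot.* By DKW, the pilot quantiles have error $O_P(n^{-0.45})$. This identifies $K^*$ and the slower classes.

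Fix a small neighborhood of each quantile. By Bernstein's inequality and a union bound, all histogram heights there are within $n^{-0.1}$ of their means, with probability tending to one. Continuity of the densities then gives consistency of $\hat f_k,\hat g_k$, and $\hat\omega\to0$. Summing over bins shows that, for $|y-q_k^X|\le\sqrt\gamma/2$,

$$\big|F(y)-k-\hat f_k(y-q_k^X)\big|\le(\hat\omega+n^{-0.1})|y-q_k^X|+O(n^{-0.6}).\tag{14}$$

The same holds for $G$.

Replacing pilot quantiles by true ones changes $O_P(\sqrt{n_0})$ indicators. By Cauchy–Schwarz, it changes $\hat C$ by $O_P((r/\sqrt{n_0})^{1/2})=O_P(n^{-0.1})$. With true quantiles, the batch covariance estimate for the indicators has bias $O(1/r)$ and variance $O(r/n_0)$. The density weights enter bilinearly.

We may thus assume that $\hat C$ is within $n^{-0.05}$ of the long-run covariance computed with true quantiles and the fixed weights $1/\hat f_k,1/\hat g_k$. This proves (a). From now on we condition on such a pilot. For large $n$,

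$$\gamma\le\varepsilon^{100},\qquad n^{-1}\le\varepsilon^{200},\qquad \hat\omega\le\varepsilon^2 .$$

*The intervals.* Apply Lemma 6(iii) with $v=(2m+1)/4$ and $\eta=\max(80,v)\gamma L$. Its condition on $\theta$ holds because $1/s\le\gamma$, and its bound is at most $e^{-L}$. Let $d$ be a sufficiently large multiple of $\gamma L$. At distance $d$ from a $k$-quantile, the distribution function differs from $k$ by at least $\eta$. Lemma 6(i) and a union bound give (b).

*The statistic.* All bounds below are uniform over $t$ with $|t_k-q_k^Y|\le d$. We have

$$t_k+\Delta_n-q_k^X=(t_k-q_k^Y)-(\delta-\Delta_n).$$

When (14) is inserted into (6), the terms linear in $t_k-q_k^Y$ cancel. Since $\varepsilon^2L=o(\varepsilon)$,

$$E\xi_i(t)=\gamma\big(\hat h+o(\varepsilon)\big).$$

We have $Dr\le2s$. DKW and a union bound over the cells now give

$$\max_cD|U_c|=O_P\big(\sqrt{(\log n)/r}+\gamma\big)=o_P(\tau).$$

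So with probability tending to one, all cells are calm for all these $t$.

Let $\xi_i^0$ be (6) with the thresholds $q_k^X$ and $q_k^Y$. This vector is centered. Let $W_l^0,W^0,\hat\Sigma^0$ be the corresponding quantities, with no cells removed. By (13), applied to the whole sample and to each block,

$$\sup_t|W(t)-W^0-\hat h|=O_P(\sqrt d)+o(\varepsilon)=o_P(\varepsilon),$$

$$\sup_t\sum_l|W_l(t)-W_l^0|^2=O_P(d+Dr/n)=O_P(d).$$

*The remaining checks.* Since $\sum_lE|W_l^0|^2=O(1)$, the second check passes with probability tending to one. For the third check we use four bounds:

- $\sup_t\|\hat\Sigma(t)-\hat\Sigma^0\|=O_P(R\sqrt d)$, by Cauchy–Schwarz.
- $E\|\hat\Sigma^0-E\hat\Sigma^0\|^2=O(R^3/s)$, by (12) and $E|W_l^0|^4=O((Dr)^2/s^4)$.
- $\|E\hat\Sigma^0-\operatorname{Cov}W^0\|=O(1/R)$.
- $\|\operatorname{Cov}W^0-\Gamma\|=O(n^{-0.05})$, by the pilot estimate.

Together they give $\sup_t\|\hat\Sigma(t)-\Gamma\|=o_P(\varepsilon^3)$.

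The function $\phi_\varepsilon$ is $1/(2\varepsilon)$-Lipschitz. The rejection probability is therefore at least $E\phi_\varepsilon(\hat h+W^0)-o(1)$. Apply Lemma 7 to $W^0$, now grouped into sums of $m+1$ terms and with all $\chi_l=1$. The error is $O(s^{-1}\varepsilon^{-3})=o(1)$. Finally, (11) lets us replace $\operatorname{Cov}W^0$ by $\Gamma$. ∎

*Proof of Theorem 2.* Consistency follows from Lemma 8(b).

We need Fogarty's comparison [10] for a translated orthant $O$. It states that if $0\prec\Sigma\preceq\Omega$ and $P(N_\Omega\in O)>1/2$, then $P(N_\Sigma\in O)\ge P(N_\Omega\in O)$. For completeness, Ehrhard's inequality [9] says that $y\mapsto\Phi^{-1}(P(y+N_\Sigma\in O))$ is concave. Let $z+a\cdot y$ be its tangent at zero. Averaging over $y=N_{\Omega-\Sigma}$ gives

$$P(N_\Omega\in O)\le\Phi\Big(z\big/\sqrt{1+a^\top(\Omega-\Sigma)a}\Big).$$

Thus $z>0$, and the right side is at most $\Phi(z)=P(N_\Sigma\in O)$.

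Now let $M=o(\sqrt n)$. Then $\rho\to0$, $\Omega\to C$ and $\hat h_k\to h/\sigma_k$. Fix $c>c_\alpha$ and consider $\phi(y)=1\{\max_ky_k>c\}$.

Condition (8) is automatic for $\lambda\ge\log(5/\alpha)$. For smaller $\lambda$ and $\Sigma=\Omega$, it holds eventually, because $\max_k(N_C)_k$ has no atoms and exceeds $c$ with probability below $\alpha$. The comparison extends it to $\Sigma\preceq\Omega$. So the smallest safe threshold is eventually at most $c$. Apply Lemma 8(c) and let $c\downarrow c_\alpha$. ∎

*Proof of Theorem 3(a).* Put $(x_n,A_n,B_n)=\sigma\cdot(\hat h,\sqrt\Omega,\rho)$ and $\alpha_n=\alpha-4\varepsilon$. By Lemma 8(a), these converge to $(x,A,B)$ and $\alpha$. By Lemma 8(c) and scaling, it suffices to find functions that are safe for $(B_n,A_n^2,\alpha_n)$ and whose expectations at $x_n+A_nN$ come arbitrarily close to $\Pi_\bullet$. Fix a small $\eta>0$.

If $A>0$, let $\phi$ be safe for $(B,A^2,\alpha)$, and use

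$$y\mapsto\frac{\alpha_n}\alpha\,\phi\Big(\frac{Ay}{A_n}-\eta\Big).$$

Condition (8) is automatic for $\lambda\ge\log(1/\alpha)$. For smaller $\lambda$ and large $n$, the inequality $y\le B_n\lambda$ implies $Ay/A_n-\eta\le B\lambda$. So the function is safe. Its expectation tends to $E\phi(x-\eta+AN)$.

If $A=0$, use

$$y\mapsto\min\big(1,\alpha_ne^{(x-2\eta)/B_n}\big)\,1\{y>x-\eta\}.$$

At means of at least $x-2\eta$, the first factor gives (8). At smaller means, the expectation is at most $\Phi(-\eta/A_n)$, which is eventually below $\alpha_n$. The expectation at $x_n+A_nN$ tends to $\min(1,\alpha e^{(x-2\eta)/B})$.

In both cases, let $\eta\downarrow0$. ∎

### B.5 Proof of Theorem 3(b)

Write $P$ for the law of the fixed process, and $k$ for the element of $K^*$.

**Lemma 9.** *Let $Q_n$ be $M$-dependent laws with time-averaged marginals $F_n,G_n$. Suppose that*

$$\|F_n-F\|_\infty=O(n^{-1/2}),\qquad \sup_{|y-q_k^X|\le\sqrt\gamma}\big|(F_n-F)(y)-(F_n-F)(q_k^X)\big|=o(n^{-1/2}),$$

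*and likewise for $G_n$. For each $\lambda\ge0$ there are $M$-dependent laws $Q_n'$, stationary if $Q_n$ is, with leak size*

$$\delta+\frac1n\sum_{i=1}^nE_{Q_n}\psi(Z_i)-\frac{b\lambda M}n+o(\gamma).$$

*They satisfy $E_{Q_n'}T_n\ge(e^{-\lambda}-o(1))E_{Q_n}T_n$. For random $Q_n$, the statement holds with $O_P$ and $o_P$.*

*Proof.* Independently trigger each index $i$ with probability $\lambda/n$. A trigger overwrites $Z_i,\dots,Z_{i+M}$ with a fixed pair. Its first entry lies below all quantiles under consideration, and its second lies above them.

The resulting law $Q_n'$ is $M$-dependent and inherits stationarity. No observed index is overwritten with probability $(1-\lambda/n)^{n+o(n)}\to e^{-\lambda}$. This proves the inequality for $T_n$.

Each index is overwritten with probability $\pi_n=(\lambda+o(1))M/n$. Near the quantiles, the new marginals are $(1-\pi_n)F_n+\pi_n$ and $(1-\pi_n)G_n$. All quantiles therefore move by $O(\gamma)$, and $k$ remains the maximizer. Expanding both functions on this scale shows that the new $k$-quantiles are

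$$q_k^X+\frac{k-F_n(q_k^X)-\pi_n(1-k)}{f_k}+o(\gamma),\qquad q_k^Y+\frac{k-G_n(q_k^Y)+\pi_nk}{g_k}+o(\gamma).$$

Their difference is the stated leak size. The same expansion holds in probability for random $Q_n$. ∎

**Mode S.** We first tilt $P$ while preserving stationarity and a finite range of dependence.

*Construction.* Fix a large integer $\ell$. Independently of the data, mark each integer with probability $\ell^{-1/2}$. Consecutive marks $i<i'$ with $m<i'-i\le\ell$ define a *window* $\mathcal W=\{i+m+1,\dots,i'\}$. Given the marks, the sums $\psi_{\mathcal W}=\sum_{j\in\mathcal W}\psi(Z_j)$ are bounded, centered and independent.

For small $\beta>0$ and a bounded function $T$ of finitely many coordinates, define

$$E_Q[T\mid\text{marks}]=E_P\Big[T\prod_{\mathcal W}(1-\beta\psi_{\mathcal W})\Big].\tag{15}$$

The product runs over any finite family containing all windows within distance $m$ of these coordinates. Each additional factor is independent of the rest and has mean one. All factors are positive. So (15) defines consistent probability laws. Averaging over the marks gives a stationary law $Q$.

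Consider a past and a future separated by more than $3m+2\ell$. Together with their nearby windows, they are still more than $m$ apart. Hence (15) factorizes, and the two factors depend on disjoint sets of marks. Thus $Q$ is $(3m+2\ell)$-dependent, and in particular $M$-dependent for large $n$.

*Marginals.* Let $\pi_\ell$ be the probability that a given index lies in a window. Expanding (15) gives, uniformly over functions with $|T|\le1$,

$$E_QT(Z_0)=E_PT(Z_0)-\beta\pi_\ell\sum_{|j|\le m}\operatorname{Cov}_P\big(T(Z_0),\psi(Z_j)\big)+O(\beta^2).$$

By the ergodic theorem, $n^{-1}\sum_{\mathcal W\subset[1,n]}\operatorname{Var}\psi_{\mathcal W}$ converges almost surely to a constant $v_\ell$. We have $\operatorname{Var}\psi_{\mathcal W}=|\mathcal W|\sigma^2+O(1)$, and windows occur at rate at most $\ell^{-1/2}$. As $\ell\to\infty$, we get $\pi_\ell\to1$ and hence $v_\ell\to\sigma^2$.

Choose $\vartheta,\lambda>0$ with $A\vartheta+B\lambda>x$. Let $Q_n$ be the law $Q$ with $\beta=\vartheta/\sqrt{nv_\ell}$. The expansion verifies the conditions of Lemma 9, and gives

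$$E_{Q_n}\psi(Z_0)=-\frac{\vartheta\pi_\ell\sigma^2}{\sqrt{nv_\ell}}+O(1/n).$$

For a sufficiently large fixed $\ell$, the law $Q_n'$ therefore satisfies $H_0$ eventually. It follows that $\limsup E_{Q_n}T_n\le a:=\alpha e^\lambda$.

*Power.* Let $\mathcal L_n$ be the product in (15) for the observed coordinates. A Taylor expansion and the central limit theorem, applied given the marks, show that under $P$

$$\log\mathcal L_n\Rightarrow\vartheta N-\vartheta^2/2 .$$

For every $c>0$,

$$E_PT_n\le c\,E_{Q_n}T_n+E_P(1-c\mathcal L_n)_+ .$$

If $a<1$, taking $c=\exp(-\vartheta z_a-\vartheta^2/2)$ gives $\limsup E_PT_n\le\Phi(z_a+\vartheta)$. If $a\ge1$, this bound is trivial.

Now take the infimum over $\vartheta$ and $\lambda$. For $A=0$ we obtain $\min(1,\alpha e^{x/B})$. For $A>0$ we obtain the right side of (10), which B.6 shows independently to equal $\Pi_{\mathrm S}$.

**Mode N.** For $A=0$ the result follows from mode S, so let $A>0$. Put $S_n=(\sigma\sqrt n)^{-1}\sum_{i=1}^n\psi(Z_i)$. Pass to a subsequence that attains the limit superior of the power and along which $(T_n,S_n)\Rightarrow(T,S)$. Then $S$ is standard normal.

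Define $\phi$ by $\phi(x+AS)=E[T\mid S]$. The limiting power is $E\phi(x+AN)$, so it suffices to show that $\phi$ is safe in mode N.

*Freezing part of the randomness.* Fix $\pi\in(0,1)$ and partition the integers into segments of length $r$. Independently *freeze* each segment with probability $\pi$, and let $\iota_j$ indicate that segment $j$ is frozen. Let $\mathcal G$ be generated by the $\iota_j$ and by the $e_i$ in frozen segments.

The conditional law $Q_n$ of the measurements given $\mathcal G$ is $m$-dependent. Its time-averaged marginals are the conditional expectations of the empirical distribution functions. By Jensen's inequality, DKW and (13), they satisfy the conditions of Lemma 9 in probability.

Put $S_n'=E[S_n\mid\mathcal G]$ and fix $\lambda\ge0$. The leak size of $Q_n'$ is

$$\Delta_n+\gamma\big(x+AS_n'-B\lambda+o_P(1)\big).$$

Let $\omega\ge0$ be continuous with compact support in $\{y:x+Ay<B\lambda\}$. When $\omega(S_n')>0$, the law $Q_n'$ satisfies $H_0$, except on an event of vanishing probability. The level condition therefore gives

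$$E[T_n\,\omega(S_n')]\le\alpha e^\lambda E\omega(S_n')+o(1).\tag{16}$$

*The joint limit.* Let $V_j$ be the part of $S_n$ coming from those $i$ for which $i,\dots,i+m$ all lie in segment $j$. The omitted terms have total variance $O(1/r)$. Consequently,

$$S_n'-\pi S_n=\sum_j(\iota_j-\pi)V_j+o_P(1).$$

The $V_j$ are independent, $\max_j|V_j|=O(r/\sqrt n)\to0$, and $\sum_jEV_j^2\to1$. Hence $\sum_jV_j^2\to1$ in probability. The central limit theorem, applied conditionally on all the $e_i$, gives

$$(T_n,S_n,S_n')\Rightarrow(T,S,S'),\qquad S'=\pi S+\sqrt{\pi(1-\pi)}\,N',$$

where $N'$ is standard normal and independent of $(T,S)$. Given $S'$, the variable $S$ is normal with mean $S'$ and variance $1-\pi$.

Passing to the limit in (16) therefore yields

$$E\phi\big(y+A\sqrt{1-\pi}\,N\big)\le\alpha e^\lambda\qquad\text{for almost every }y<B\lambda .$$

By (11), this extends to all $y\le B\lambda$ and to $\pi=0$. Thus $\phi$ is safe. ∎

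### B.6 Proof of Theorem 4

(a) Apply the Neyman–Pearson lemma to the constraint (8) at $y=B\lambda\le x$. This shows that $\Pi_{\mathrm S}$ is at most the right side of (10).

For the reverse inequality, let $\lambda^*$ attain the minimum, and put $a=\alpha e^{\lambda^*}<1$. Since $\log\Phi$ is increasing and concave, $\lambda\mapsto z_{\alpha e^\lambda}$ is convex. Its slope at $\lambda^*$ is $a/\Phi'(z_a)$. Put

$$\bar A=\max\{A,\ B\Phi'(z_a)/a\}.$$

We claim that $\lambda^*$ minimizes $\bar Az_{\alpha e^\lambda}-B\lambda$ over all $\lambda\ge0$.

- If $\bar A=A$, then $\lambda^*$ minimizes this function on $[0,\lambda^*]$, and the slope at $\lambda^*$ is nonnegative.
- If $\bar A>A$, the slope at $\lambda^*$ is zero. In this case the objective in (10) is strictly decreasing at $\lambda^*$, so $B\lambda^*=x$.

Set $c=B\lambda^*-\bar Az_a$ and

$$\phi(y)=P\big(y+(\bar A^2-A^2)^{1/2}N>c\big).$$

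Then $E\phi(y+AN)=\Phi((y-c)/\bar A)$, and the claim shows that $\phi$ is safe. Its power is $\Phi(z_a+(x-B\lambda^*)/\bar A)$. In both cases this equals (10).

(b) By (10), $\Pi_{\mathrm S}\ge p$ means that

$$x\ge B\lambda+A(z_p-z_{\alpha e^\lambda})\qquad\text{whenever }\lambda\ge0\text{ and }B\lambda\le x.$$

This is automatic when $\alpha e^\lambda\ge p$, so the stated condition is sufficient. Conversely, $\Pi_{\mathrm S}\ge p$ forces $x\ge B\log(p/\alpha)$, since otherwise $\lambda=x/B$ gives a value below $p$. Hence every $a=\alpha e^\lambda\in[\alpha,p]$ is covered, and the condition is necessary. The case $A=0$ follows from the definition.

(c) Write $z=z_{1-\alpha}$. The safe functions form a weak-* compact subset of $L^\infty$, so the supremum defining $\Pi_\bullet$ is attained. By uniqueness in the Neyman–Pearson lemma, it equals $\Phi(x/A-z)$ exactly when $1\{y>Az\}$ is safe.

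In mode S, safety means that $\log\Phi(B\lambda/A-z)\le\log\alpha+\lambda$ for all $\lambda\ge0$. The two sides agree at zero, and the left side is concave. So safety is equivalent to the inequality between the slopes at zero, which is $B/A\le\kappa_{\mathrm S}$.

In mode N, smaller variances must also be checked. When $B\lambda\le Az$, they do not increase the rejection probability. When $B\lambda>Az$, they bring it arbitrarily close to one. The additional condition is therefore $\alpha e^\lambda\ge1$ whenever $B\lambda>Az$. This is $B/A\le z/\log(1/\alpha)$. ∎
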